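\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title{Exhaustive Search for Bailouts Is Conditionally Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal bailout of a network of $n$ banks can be found by trying all $2^n$ sets of banks. Egressy and Wattenhofer proved the problem NP-hard for four objectives, which leaves room for much faster exact algorithms. We give a conditional lower bound that matches exhaustive search. For each of the four objectives and every fixed rational default cost parameter $0<\beta<1$, an algorithm with running time $c^n$, up to polynomial factors, would decide the satisfiability of $n$-variable branching programs of size $n^{1.1}$ in time $c^{n+o(n)}$. For the number of banks saved, this also holds without default costs. So the base $2$ is optimal unless it can be improved for these programs, which include all CNF formulas of that size. We do not use the Exponential Time Hypothesis. We also prove that, with default costs, it is $\Sigma_2^p$-hard to decide whether a given lender and borrower can both profit from a new loan when the central bank minimizes the welfare loss.
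\end{abstract}

\section{Introduction}

When banks owe each other money, the failure of one can bring down others. A central bank can interrupt this by giving cash to some of them, and it has to choose which. Egressy and Wattenhofer \cite{EW21} proved that this choice is NP-hard for four objectives: the total market value, the central bank's own market value, the number of banks saved, and the welfare loss. They also observed that it suffices to decide which banks should survive, and that real networks may be small enough to solve exactly. How small they must be depends on the running time. Exhaustive search tries $2^n$ sets of banks, so a $2^{n/2}$ algorithm would double the size of the networks within reach. In this paper we ask whether any such improvement is possible.

The reductions of \cite{EW21} cannot answer this. They spend one bank on every vertex and every edge of a graph, and the graph problems they start from have 3-SAT encodings of linear size. Subexponential algorithms for 3-SAT were announced in October 2026 \cite{Cla26,Ope26}. With these algorithms, those instances can be decided in time $2^{o(n)}$.

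We give a reduction in which almost every bank stands for a variable, while the constraints are stored in the sizes of the debts. It rests on the fact that a defaulting bank passes on part of what it receives, whereas a rescued bank pays a fixed amount. A chain of debts therefore multiplies the rescue decisions along it, as in Figure \ref{fig:chain}. By working modulo many primes at once, we make the same banks evaluate many different products.

\begin{figure}[h]
\centering
\begin{tikzpicture}[bank/.style={circle,draw,minimum size=7mm}]
\node[bank,label=below:{\small cash $8$}] (u) at (0,0) {$u$};
\node[bank,label=below:{\small cash $0$}] (v) at (3,0) {$v$};
\node[bank] (w) at (6,0) {$w$};
\draw[->,thick] (u) -- node[above] {$16$} (v);
\draw[->,thick] (v) -- node[above] {$32$} (w);
\end{tikzpicture}
\caption{Arrows are debts, and a defaulting bank loses half of its assets. Let $z_u=1$ if $u$ is left to default and $z_u=0$ if it is rescued, and likewise for $v$. Then $v$ receives $16-12z_u$ and $w$ receives $32-24z_v-6z_uz_v$.}
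\label{fig:chain}
\end{figure}

In this way we reduce the satisfiability of a branching program with $n$ variables and $n^{1.1}$ nodes to $2^{o(n)}$ networks of $n+o(n)$ banks. The networks may contain cycles, and their amounts have $o(n)$ bits. If such programs cannot be solved in time $(2-\varepsilon)^n$ (Hypothesis \ref{hyp}), then neither can the bailout problems in Table \ref{tab}. These are all the objective and budget combinations listed as NP-hard in \cite{EW21}.

\begin{table}[h]
\centering
\begin{tabular}{l l l c}
Objective & Budget & Default costs & Best base \\ \hline\hline
max.\ total market value & fixed & $0<\beta<1$ & $2$ \\
max.\ own market value & fixed or unlimited & $0<\beta<1$ & $2$ \\
max.\ no.\ banks saved & fixed & $0<\beta\le 1$ & $2$ \\
min.\ welfare loss & fixed or unlimited & $0<\beta<1$ & $2$ \\ \hline
\end{tabular}
\caption{The smallest $c$ for which $n$ banks can be handled in time $c^n$, up to polynomial factors. The upper bounds are Theorem \ref{thm:upper}. The lower bounds are Theorem \ref{thm:main} and assume Hypothesis \ref{hyp}.}
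\label{tab}
\end{table}

At the end we turn to the second theme of \cite{EW21}, an example in which two banks sign a loan that makes the optimal bailout more generous to both. We show that detecting such a loan is $\Sigma_2^p$-hard. Unless the polynomial hierarchy collapses, it is therefore harder than computing the bailout itself.

\section{Literature Review}

The clearing model is due to Eisenberg and Noe \cite{EN01}, with the default costs of Rogers and Veraart \cite{RV13}. The welfare loss goes back to Bernard, Capponi and Stiglitz \cite{BCS22}. Li and Pollak \cite{LP12} give a heuristic for minimizing the number of defaults when there are no default costs.

The closest work is \cite{EW21}. Hardness results for related interventions were obtained by Jackson and Pernoud \cite{JP20}, Klages-Mundt and Minca \cite{KM21}, Papachristou and Kleinberg \cite{PK21}, and Kanellopoulos, Kyropoulou and Zhou \cite{KKZ22}. These results concern polynomial time. The last paper has a reduction from \textsc{Partition} with one bank per item, but \textsc{Partition} can be solved in time about $2^{n/2}$. We know of no earlier result that determines the base of the exponent for bailouts, even conditionally. For the related cascade problem \textsc{Target Set Selection}, Bliznets and Sagunov \cite{BS18} beat $2^n$ when thresholds are bounded and leave the general case open.

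Tight exponential bounds have usually been derived from the Strong Exponential Time Hypothesis, as in Cygan et al.\ \cite{CDL16}. The algorithms announced in \cite{Cla26,Ope26} refute that hypothesis. Following Abboud et al.\ \cite{AHVW16}, we start from branching programs instead. Their programs are much larger than ours, so our assumption is stronger than theirs.

Our reduction borrows three tools. Batch codes were introduced by Ishai et al.\ \cite{IKOS04}, and the one we use follows the construction from graphs without short cycles of Rawat et al.\ \cite{RSDG16}. We balance bit strings by the method of Knuth \cite{Knu86}. Packing several computations into one by Chinese remaindering is a known device, used for example by Chen \cite{Che18}. Our $\Sigma_2^p$-hardness proof adapts an idea of Caprara et al.\ \cite{CCLW14} for bilevel knapsack problems.

\section{Preliminaries}

There is a set $N$ of banks and a central bank $0\notin N$, which has ample cash and no debts. Bank $u\in N$ has cash $x_u\ge0$ and owes $l_{u,v}\ge 0$ to each other bank $v$, for a total of $L_u$. Input amounts are rationals written in binary.

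A \emph{bailout} gives $y_u\ge0$ to each $u\in N$. The assets $a_u$ of bank $u$ are $x_u+y_u$ plus the payments it receives. If $a_u\ge L_u$, it is \emph{solvent} and pays $p_u=L_u$. Otherwise it \emph{defaults} and pays $p_u=\beta a_u$. Payments are divided in proportion to the debts. For the welfare loss, debts to bank $0$ are senior and are paid first. Seniority will not matter in our constructions.

These rules are monotone, so they have a greatest solution, and that solution is nondecreasing in $y$. We always use it. It can be computed in polynomial time \cite{RV13}.\footnote{With senior debts and $\beta<1$, each round of the algorithm of \cite{RV13} needs the junior payments $q_u=\max\{\beta a_u-l_{u,0},0\}$ of a fixed set of defaulting banks. These equations define a monotone contraction. Its fixed point is the least solution of $q_u\ge0$, $q_u\ge\beta a_u-l_{u,0}$, which a linear program finds.} The \emph{market value} of $u$ is $V_u=(a_u-L_u)^+$, where $t^+=\max\{t,0\}$.

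\begin{definition}[Bailout Problems]\label{def:problems}
Let $B=\sum_u y_u$ be the spending, let $\delta$ be the unpaid debt to bank $0$, and let $D=(1-\beta)\sum_{u\text{ defaults}}a_u$ be the default loss. The objectives of \cite{EW21} amount to the following.
\begin{itemize}
\item \emph{Total market value:} minimize $D$, subject to a budget on $B$.
\item \emph{Own market value:} minimize $B+\delta$, with or without a budget.
\item \emph{Banks saved:} minimize the number of defaults, subject to a budget.
\item \emph{Welfare loss:} minimize $WL=D+\lambda(B+\delta)$, with or without a budget.
\end{itemize}
The parameters $\beta\in[0,1]$ and $\lambda>0$ are fixed rationals. We allow $\beta=1$ only for banks saved.
\end{definition}

For the first objective, note that the market values of all banks, including bank $0$ after its spending, add up to the initial cash minus $D$.

A \emph{branching program} is a directed acyclic graph with a start node and two sinks, accept and reject. Every other node queries a Boolean variable and has one outgoing edge for each answer. The program is \emph{satisfiable} if some assignment leads from the start node to accept. A formula over $\wedge,\vee,\neg$, and in particular a CNF formula, becomes a branching program with one query node per occurrence of a variable.

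\begin{hypothesis}\label{hyp}
There is no $\varepsilon>0$ for which the satisfiability of branching programs with $n$ variables and at most $n^{1.1}$ query nodes can be decided in time $O((2-\varepsilon)^n)$.
\end{hypothesis}

This is a stronger assumption than $\mathrm{P}\ne\mathrm{NP}$. The best bound we know for these programs has the form $2^{n-n^{a}}$ with $a<1$ \cite{CKKSZ15}. The new 3-SAT algorithms save a factor of about $\sqrt{\log n}$ in the exponent (see \cite{ALPPW26}), so on an encoding of size $n^{1.1}$ they are slower than trying all assignments. A general 3-SAT algorithm fast enough to help in this way would refute the Satisfiability Hypothesis, which remains plausible \cite{MIT26}. Our reduction itself needs no assumption.

\section{Exhaustive Search}

We first record why $2^n$ candidates suffice. This is Lemma 4 of \cite{EW21}, in a form that covers all four objectives.

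For $S\subseteq N$, let $p^S$ be the payments when each $u\in S$ is given $L_u$ and the other banks are given nothing. The \emph{exact bailout} $y^S$ gives each $u\in S$ just what it lacks to be solvent under the payments $p^S$, and gives nothing to the others. The payments under $y^S$ are again $p^S$: they satisfy the clearing rules, and by monotonicity no greater payments do.

\begin{lemma}\label{lem:exact}
Let $S$ be the set of solvent banks under a bailout $y$. Then $y^S$ has the same solvent banks, and none of $B$, $B+\delta$ and $D$ is larger under $y^S$ than under $y$. If $\beta<1$ and $y\ne y^S$, then $y^S$ has strictly smaller welfare loss.
\end{lemma}

\begin{proof}
Let $p$ be the payments under $y$. Giving a further $L_u$ to each $u\in S$ does not change them. Indeed, the new payments are at least $p$, so the banks in $S$ do not need the extra money, and the new payments also clear under $y$. Removing $y$ now gives $p^S\le p$. Hence the banks in $\bar S=N\setminus S$ still default under $y^S$, and $D$ does not grow.

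When we pass from $y$ to $y^S$, the money entering $\bar S$ falls by $y(\bar S)$. This money leaves $\bar S$ as default loss, as payments to $S$, or as payments to bank $0$, and none of the three grows. Let $\phi_u\ge0$ be the fall in the receipts of $u\in S$. Then $\sum_{u\in S}\phi_u$ plus the rise in $\delta$ is at most $y(\bar S)$. Since $y^S_u\le y_u+\phi_u$, neither $B$ nor $B+\delta$ grows.

If $y(\bar S)>0$ and $\beta<1$, then $D$ falls strictly. If $y(\bar S)=0$, then $\delta$ is unchanged and $y^S\le y$, so $B$ falls strictly unless $y=y^S$.
\end{proof}

A bank that is solvent without a bailout is solvent under every bailout, so we obtain the following.

\begin{theorem}\label{thm:upper}
If $k$ banks default without a bailout, then each problem in Definition \ref{def:problems} can be solved in time $2^k$ times a polynomial in the input length.
\end{theorem}

Our main result is a matching lower bound, which holds even in terms of the total number of banks.

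\begin{theorem}\label{thm:main}
Fix a problem from Definition \ref{def:problems} with $\beta>0$, and a constant $c>1$. Suppose the problem can be solved in time $c^{|N|}$ times a polynomial in the input length. Then the satisfiability of branching programs with $n$ variables and at most $n^{1.1}$ query nodes can be decided in time $c^{n+o(n)}$. In particular, Hypothesis \ref{hyp} implies $c\ge2$.
\end{theorem}

The proof has three steps. We break the program into small checks that read no variable twice. We then merge the checks into a single congruence for a sum over walks. Finally we build a network in which that sum determines how a fixed amount of money is split between two banks. Throughout, $n$ is sufficiently large.

\section{From Programs to Walks}

\begin{definition}[Check]
Consider a directed acyclic multigraph with a designated source and sink. Each edge is labeled with a constant or an affine function of one variable, with coefficients in $\mathbb Z[1/2]$, and no variable appears on two edges. Its \emph{value} $\pi(z)$ is the sum, over all paths from source to sink, of the product of the labels. We call it a \emph{check} if $\pi(z)\in\{0,1\}$ for every Boolean assignment $z$. The assignment \emph{passes} if $\pi(z)=0$.
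\end{definition}

We will partition the variables into \emph{blocks} of even size $g=2\lceil n^{0.01}\rceil$. An assignment is \emph{balanced} if it has exactly $g/2$ ones in every block.

\begin{lemma}\label{lem:checks}
Given a branching program with $n$ variables and at most $n^{1.1}$ query nodes, we can list $2^{o(n)}$ systems of checks in time $2^{o(n)}$, such that the following holds for some $d=O(n^{0.23})$.
\begin{enumerate}
\item[(a)] Each system has fewer than $n$ checks and $n+o(n)$ variables, partitioned into blocks of size $g$.
\item[(b)] Each check has at most $d$ variables, all from different blocks. Each variable appears in at most $d$ checks.
\item[(c)] The program is satisfiable if and only if some system has a balanced assignment that passes all its checks.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\lceil n^{0.11}\rceil$, let $q$ be a prime between $n^{0.12}$ and $2n^{0.12}$, and let $d=sq$. To \emph{guess} something means to produce one system for each possibility.

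\emph{Cutting the program.} Sort the query nodes topologically and cut them into $O(n^{0.99})$ intervals of at most $s$ nodes. For each interval, guess the first node that the computation visits in it, or that it visits none. The earliest guessed node must be the start node. There are $(s+1)^{O(n^{0.99})}=2^{o(n)}$ guesses.

For each guessed node, form a \emph{test}: the computation from this node must leave its interval directly to the next guessed node, or to accept if there is no next one. An assignment is accepted if and only if it passes all tests for some guess. Each test is a branching program with at most $s$ query nodes. It may still query the same variable at several of them.

\emph{Removing repeated queries.} Add fewer than $q^3$ unused variables, and identify the variables with the points of disjoint copies of $\mathbb F_q^3$. Consider the lines with directions $(1,i,i^2)$ for $i=1,\dots,s$. Any three of these directions are linearly independent. For each such line add a \emph{parity variable}, which is meant to equal the parity of the variables on the line. This adds $O(ns/q)=O(n^{0.99})$ variables. If $u$ lies on a line $\Gamma$, its \emph{recovery set} on $\Gamma$ consists of the other points of $\Gamma$ and the parity variable of $\Gamma$. This set has size $q$, and its parity equals $z_u$ when the parity variable is correct.

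Any sequence of at most $s$ points, with repetitions allowed, has pairwise disjoint recovery sets. To see this, choose the lines one at a time. Say that an earlier line $\Gamma'$ excludes a line $\Gamma$ through the current point $u$ if $\Gamma\setminus\{u\}$ meets $\Gamma'$. If $u\in\Gamma'$, then $\Gamma'$ excludes only itself. If $u\notin\Gamma'$ and two lines were excluded, they would form a triangle with $\Gamma'$, giving three distinct directions in one plane. So each earlier line excludes at most one of the $s$ lines through $u$, and a choice remains.

For each test, give its query nodes disjoint recovery sets in this way. Consider a node $i$ with recovery set $Q$ and successors $i_0,i_1$. We replace its outgoing edges by:
\begin{itemize}
\item edges from $i$ to $i_0$ and to $i_1$, both labeled $1/2$;
\item a path from $i$ to a new node $i'$, with one edge labeled $1-2z_u$ for each $u\in Q$;
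\item edges from $i'$ to $i_0$ and to $i_1$, labeled $1/2$ and $-1/2$ respectively.
\end{itemize}
If $Q$ has parity $b$, these edges carry total weight $1$ to $i_b$ and $0$ to $i_{1-b}$. Taking the failure node of the test as the sink, we obtain a check with at most $d$ variables. The same gadget gives a check with $q+1\le d$ variables for the correctness of each parity variable. There are $O(n^{0.99})$ checks in total.

\emph{Forming blocks.} The checks contain $O(n^{1.1}q+ns)=O(n^{1.22})$ occurrences of variables. Since $d\ge n^{0.23}$, only $O(n^{0.99})$ variables appear in more than $d$ checks. Guess their values and substitute them. Now each variable shares a check with fewer than $d^2$ others. As long as at least $gd^2$ variables are not yet in a block, we can greedily form a block in which no two variables share a check. Complete each remaining variable to a block of its own with $g-1$ unused variables. This adds at most $g^2d^2=o(n)$ variables.

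\emph{Balancing.} If we negate the bits of a block one after another, the number of ones moves in unit steps from some $t$ to $g-t$, so it equals $g/2$ at some point \cite{Knu86}. Guess a prefix of each block and substitute $1-z_u$ for $z_u$ on that prefix. There are $(g+1)^{O(n/g)}=2^{o(n)}$ guesses, and every assignment becomes balanced under one of them.
\end{proof}

Fix one of these systems, and add one \emph{spare} block of unused variables. Let $U$ be the set of variables and $I(u)$ the block of $u$. Given integer weights $x_I$, $\alpha_{u,I}$ and $\gamma_u$, define the sum over walks with $k$ steps
\[
G_k(z)=\sum_{u_0,\dots,u_k\in U} x_{I(u_0)}\,z_{u_0}\;\alpha_{u_0,I(u_1)}\,z_{u_1}\cdots\alpha_{u_{k-1},I(u_k)}\,z_{u_k}\;\gamma_{u_k}.
\]
The weight of a step depends on its destination only through the block. This will later make the total flow of money the same for all balanced assignments.

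\begin{lemma}\label{lem:walks}
In polynomial time we can find positive integers $m>n$ and $A$ with $O(n^{0.47}\log n)$ bits, an integer $\kappa$, and nonnegative integer weights such that:
\begin{enumerate}
\item[(a)] $1\le x_I\le m$, $\gamma_u\le A$, $\alpha_{u,I(u)}=0$ and $\sum_I\alpha_{u,I}=A$ for all $u$ and $I$.
\item[(b)] A Boolean assignment $z$ passes all checks if and only if $\sum_{k=0}^{d-1}G_k(z)\equiv\kappa\pmod m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one check $\pi$. Let $\omega(i,j)$ be the total weight of the paths from $i$ to $j$ when all variables are $0$, with $\omega(i,i)=1$. Let the edge of variable $u$ run from $u^-$ to $u^+$, and let $\sigma_u$ be the coefficient of $z_u$ in its label. Put
\[
b_u=\omega(\text{source},u^-),\qquad e_{uv}=\sigma_u\,\omega(u^+,v^-),\qquad c_u=\sigma_u\,\omega(u^+,\text{sink}).
\]
Multiplying out the labels along each path gives
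\begin{equation}\label{eq:expand}
\pi(z)-\pi(0)=\sum_{k=0}^{d-1}\ \sum_{u_0,\dots,u_k} b_{u_0}z_{u_0}\,e_{u_0u_1}z_{u_1}\cdots e_{u_{k-1}u_k}z_{u_k}\,c_{u_k},
\end{equation}
where the $u_i$ range over the variables of $\pi$. Since the graph is acyclic, $e_{uu}=0$ and sequences with a repeated variable contribute nothing.

Each check shares a block with fewer than $r=gd^2=O(n^{0.47})$ others. So we can greedily divide the checks into $r$ classes, such that the checks in one class use disjoint sets of blocks. Choose distinct primes $m_1,\dots,m_r$ between $n$ and $2n$, and let $m$ be their product. Whenever $u$ and $v$ are variables of the same check in class $j$, we require
\[
x_{I(u)}\equiv b_u,\qquad \alpha_{u,I(v)}\equiv e_{uv},\qquad \gamma_u\equiv c_u\pmod{m_j}.
\]
All other weights are required to be $0$ modulo $m_j$. These requirements are consistent, because class $j$ uses at most one variable of each block, in just one check. By the Chinese remainder theorem we can meet them with $1\le x_I\le m$ and $0\le\alpha_{u,I},\gamma_u<m$. In particular $\alpha_{u,I(u)}=0$.

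Let $A$ be $m$ times the number of blocks. For $u$ outside the spare block, raise its weight into the spare block until $\sum_I\alpha_{u,I}=A$. For $u$ in the spare block, set its weight into one other block to $A$. This gives (a).

Now consider a term of $G_k$ that is nonzero modulo $m_j$. If class $j$ does not use $u$, then $\gamma_u$ and all $\alpha_{u,I}$ are $0$ modulo $m_j$, except possibly the weight into the spare block. Spare variables have no such exception, so none of them occurs in the term. Hence class $j$ uses every $u_i$. Moreover, $I(u_{i+1})$ contains a variable of the same check as $u_i$, and this variable must be $u_{i+1}$. The surviving terms are therefore those of \eqref{eq:expand}, and
\[
\sum_{k=0}^{d-1}G_k(z)\equiv\sum_{\pi\text{ in class }j}\bigl(\pi(z)-\pi(0)\bigr)\pmod{m_j}.
\]
Choose $\kappa\equiv-\sum_{\pi\text{ in class }j}\pi(0)\pmod{m_j}$ for every $j$. The congruence in (b) then says that, for each $j$, the number of failed checks in class $j$ is divisible by $m_j$. There are fewer than $m_j$ checks, so this means that none fails.
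\end{proof}

\section{From Walks to Bailouts}

We now build a network from the weights of Lemma \ref{lem:walks}. Assume $\beta>0$, and take $\lambda=1$ if the objective is not the welfare loss. Let $M=|U|$ and $X=\sum_{u\in U}x_{I(u)}$, so that $X\ge M\ge2$. Let $\Lambda$ be the least multiple of $m$ such that
\[
L:=\beta\Lambda\ge(4+1/\lambda)X .
\]
Let $K$ be the least integer with
\[
K\equiv1\pmod m\qquad\text{and}\qquad K\ge 6M\Lambda A\,(gA)^d .
\]
We also use the quantities
\[
P=\frac{M\Lambda+X}{2-gA/K},\qquad T=\frac{AP}{K},\qquad D_0=\frac{1-\beta}{2}\,(X+gT),\qquad \tau=\frac{1}{3K^{d}} .
\]
Since $gA/K\le1/2$ and $X\le\Lambda/4$, we have $P\le M\Lambda$. Hence $gT\le1$ and $D_0\le(1-\beta)(X+1)/2\le X$. If $\beta<1$, then $\tau<(1-\beta)/2$ for large $n$.

For each integer $\Theta$ with $0\le\Theta\le K^d$ we construct the following network.
\begin{itemize}
\item There is a \emph{collector bank} for each block, and there are two further collectors $+$ and $-$. Collector $j$ has cash $H$ and owes $H+\theta_j$ to bank $0$, where
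\[
\theta_I=\frac g2(L+x_I+1),\qquad \theta_+=\frac{\Theta}{K^d},\qquad \theta_-=T-\theta_+ .
\]
\item Each $u\in U$ is a \emph{variable bank} with cash $x_{I(u)}$ and total debt $L$.
\item For every block $I$, bank $u$ owes $\alpha_{u,I}\Lambda/K$ to each variable bank in $I$. It owes $\gamma_u\Lambda/K$ to collector $+$ and $(A-\gamma_u)\Lambda/K$ to collector $-$. We call these the \emph{small debts}.
\item The rest of the debt of $u$ is owed to the collector of $I(u)$.
\end{itemize}
The small debts of the whole network add up to $M(g+1)A\Lambda/K\le1$. So a variable bank has assets at most $x_{I(u)}+1<L$ before its own bailout, and it defaults unless it is given money.

Put $B_0=\sum_j\theta_j-X+D_0$ and $B^*=B_0+\tau$. As $\sum_j\theta_j=(ML+X+M)/2+T$, we have
\begin{equation}\label{eq:budget}
0<B^*\le ML/2+X+2 .
\end{equation}
If $\beta<1$, let $H$ be the least integer with $(1-\beta)(H-1)>D_0+(1+\lambda)B^*$. If $\beta=1$, let $H=2$.

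We first compute what happens under the intended bailouts.

\begin{lemma}\label{lem:flow}
Let $z$ be balanced. Let $S$ consist of all collectors and the variable banks with $z_u=0$. Under $y^S$, exactly $M/2$ banks default, $\delta=0$ and $D=D_0$. Moreover, there is an integer $\Phi(z)\in[0,K^d]$, independent of $\Theta$, such that
\[
\Phi(z)\equiv\sum_{k=0}^{d-1}G_k(z)\pmod m,
\]
and $y^S$ spends at most $B^*$ if and only if $\Phi(z)=\Theta$.
\end{lemma}

\begin{proof}
The banks that default are those with $z_u=1$, and they owe nothing to bank $0$. Write the payment of variable bank $u$ as $p_u=\beta f_u$. Then $u$ pays $\alpha_{u,I}f_u/K$ to each bank of block $I$, so
\begin{equation}\label{eq:flow}
f_u=(1-z_u)\Lambda+z_u\Bigl(x_{I(u)}+\frac1K\sum_v\alpha_{v,I(u)}f_v\Bigr).
\end{equation}
The expression in large parentheses is the same for all banks of a block, and exactly half of them have $z_u=1$. Summing over $u$ therefore gives
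\[
\sum_uf_u=\frac{M\Lambda}{2}+\frac X2+\frac{gA}{2K}\sum_uf_u .
\]
Thus $\sum_uf_u=P$ for every balanced $z$. The defaulting banks hold assets $P-M\Lambda/2=(X+gT)/2$, so $D=D_0$. Collectors $+$ and $-$ together receive $AP/K=T=\theta_++\theta_-$.

Let $R=\sum_u\gamma_uf_u/K\le1$ be the amount received by collector $+$. The market values of $+$ and $-$ add up to $|R-\theta_+|$. The collector of block $I$ receives at most $\theta_I$, so its market value is $0$, as is that of every variable bank. For any bailout that leaves all collectors solvent, conservation of money gives $X+B=\sum_j\theta_j+D+\sum_{u\in N}V_u$, that is,
\begin{equation}\label{eq:money}
B=B_0+(D-D_0)+\sum_{u\in N}V_u .
\end{equation}
Hence $y^S$ spends $B_0+|R-\theta_+|$. This is at most $B^*$ exactly when $|K^dR-\Theta|\le1/3$.

It remains to evaluate $R$. Write \eqref{eq:flow} as $f=h+Wf/K$, where $h_u=(1-z_u)\Lambda+z_ux_{I(u)}$ and $W_{uv}=z_u\alpha_{v,I(u)}$. The column sums of $W$ are at most $gA\le K/2$. Therefore
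\[
K^dR=\sum_{k\ge0}K^{d-1-k}F_k,\qquad\text{where } F_k=\gamma^{\mathsf T}W^kh .
\]
Each $F_k$ is an integer with $0\le F_k\le M\Lambda A(gA)^k$. As $m$ divides $\Lambda$, we have $F_k\equiv G_k(z)\pmod m$. Let $\Phi(z)$ be the sum of the terms with $k<d$. It is an integer between $0$ and $K^d$, and it satisfies the stated congruence because $K\equiv1\pmod m$. The remaining terms add up to at most $2M\Lambda A(gA)^d/K\le1/3$. So $|K^dR-\Theta|\le1/3$ if and only if $\Phi(z)=\Theta$.
\end{proof}

Next we show that the central bank gains nothing from any other kind of bailout. We set one \emph{target} for each objective:
\begin{center}
\begin{tabular}{l l}
total market value: & $B\le B^*$ and $D\le D_0$,\\
own market value: & $B+\delta\le B^*$,\\
banks saved: & $B\le B^*$ and at most $M/2$ banks default,\\
welfare loss: & $WL\le D_0+\lambda B^*$.
\end{tabular}
\end{center}
For $\beta=1$ we consider only the third target.

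\begin{lemma}\label{lem:targets}
If $\Phi(z)=\Theta$ for some balanced $z$, then one bailout meets all the targets. Otherwise no bailout meets any of them.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:flow}. For the second, Lemma \ref{lem:exact} lets us consider only exact bailouts $y^S$ whose set of solvent banks is $S$. There are four cases.

\emph{Case 1: a collector defaults.} All $\theta_j$ are at least $-1$. If $\beta<1$, both $D$ and $\delta$ are therefore at least $(1-\beta)(H-1)$. By the choice of $H$, this rules out all targets except the third. For any $\beta$, the third target would require at least $M/2+1$ solvent variable banks. These cost at least $(M/2+1)L-X-1$, which exceeds $B^*$ by \eqref{eq:budget} and $L>4X$.

In the remaining cases all collectors are solvent, so \eqref{eq:money} applies.

\emph{Case 2: some block $I$ has more than $g/2$ solvent banks.} Its collector receives at least $(g/2+1)L-1$. Its market value is thus at least $L-1-g(x_I+1)/2\ge L-1-X$. By \eqref{eq:money},
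\[
B\ge B_0+L-2X-1>B^*+D_0/\lambda,
\]
which rules out all four targets.

\emph{Case 3: no block has more than $g/2$ solvent banks, and some block has fewer.} Then more than $M/2$ banks default, so the third target is missed. The defaulting banks hold cash at least $X/2+1$, so $D\ge D_0+(1-\beta)/2$. If $\beta<1$, then $D>D_0$, and \eqref{eq:money} gives $B>B^*$. This rules out the other targets.

\emph{Case 4: every block has exactly $g/2$ solvent banks.} This is a bailout from Lemma \ref{lem:flow} with $\Phi(z)\ne\Theta$. It has $D=D_0$ and $B>B^*$, so it misses every target.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
List the systems of Lemma \ref{lem:checks} and apply Lemma \ref{lem:walks} to each. For every integer $\Theta\in[0,K^d]$ with $\Theta\equiv\kappa\pmod m$, build the network above. Use the assumed algorithm, with budget $B^*$ if the problem has one, to decide whether the target can be met.

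By Lemmas \ref{lem:flow} and \ref{lem:targets}, the target can be met for some such $\Theta$ if and only if a balanced $z$ satisfies $\sum_{k<d}G_k(z)\equiv\kappa\pmod m$. By Lemmas \ref{lem:checks} and \ref{lem:walks}, this happens for some system if and only if the program is satisfiable.

Each network has $|N|=M+M/g+2=n+o(n)$ banks. Also
\[
\log (K^d)=O\bigl(d^2\,n^{0.47}\log n\bigr)=O(n^{0.93}\log n).
\]
So there are $2^{o(n)}$ values of $\Theta$, and every amount in the network has $o(n)$ bits. The total running time is $2^{o(n)}c^{n+o(n)}=c^{n+o(n)}$.
\end{proof}

\section{Finding an Abuse}

Suppose now that the central bank has an unlimited budget and is known to minimize the welfare loss. In a \emph{loan} from $w$ to $v$, bank $w$ hands $v$ an amount $c\in[0,x_w]$ of its cash. In return the debt of $v$ to $w$ grows by $c+t$, where $t\ge0$ is the interest. The loan is \emph{profitable} if both banks have a strictly higher market value after the bailout than they would have had without the loan. The example in \cite{EW21} has $c=t=1$.

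\begin{theorem}\label{thm:abuse}
Fix rationals $0\le\beta<1$ and $\lambda>0$, and any rule for choosing among optimal bailouts. Given a network and two banks $v$ and $w$, it is $\Sigma_2^p$-hard to decide whether there is a profitable loan from $w$ to $v$.
\end{theorem}

The idea is that the interest sets the target of a subset sum problem for the central bank. If the target cannot be hit, the central bank prefers a different rescue, which benefits both $v$ and $w$.

\begin{proof}
We reduce from \textsc{Subset Sum Interval}, which Eggermont and Woeginger \cite{EW13} proved $\Sigma_2^p$-complete (see also \cite{CCLW14}).
\begin{itemize}
\item[] Instance: Positive integers $q_1,\dots,q_k$, $R$ and $r\le k$.
\item[] Question: Is there an integer in $[R,R+2^r)$ that is not the sum of a subset of the $q_i$?
\end{itemize}

For $0<C<\lambda Y$, a \emph{supplier} with \emph{yield} $Y$ and \emph{price} $C$ is a bank with no debtors, with cash $x=(\lambda Y-C)/((\lambda+1)(1-\beta))$, and with total debt $\beta x+Y$. It needs $(Y+C)/(\lambda+1)$ to be solvent. Rescuing it raises its payments by $Y$. The rescue contributes $\lambda(Y+C)/(\lambda+1)-(1-\beta)x=C$ to the welfare loss.

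Let $Q=R+2^r$ and $E=2^r+1/4$. The network is as follows.
\begin{itemize}
\item Suppliers with yields $q_1,\dots,q_k,Q$ owe their debts to $w$. Suppliers with yields $2^i/8$, for $i=0,\dots,r+3$, owe theirs to $v$. The price of each is $\lambda/2$ times its yield.
\item A further supplier $u$ has yield $E+Q$ and price $\frac\lambda2(Q+3/4)$. Its debt is divided between $v$ and $w$ in the ratio $E:Q$.
\item Banks $v$ and $w$ each have cash $H$ and a debt to bank $0$. These debts are chosen so that, without any bailout, $v$ has market value $1/8$ and $w$ is short by $Q$.
\end{itemize}
Let $D_1$ be the default loss of the suppliers when none is rescued. Choose $H$ with $(1-\beta)(H-1)>D_1+\lambda(Q+1)$.

By Lemma \ref{lem:exact}, every optimal bailout is exact. Consider a loan with interest $t$ and an exact bailout that leaves $v$ and $w$ solvent. The principal $c$ then cancels. Let $\iota\in\{0,1\}$ indicate whether $u$ is rescued, and let $a$ and $b$ be the total yields of the other rescued suppliers of $v$ and $w$. Then $WL=D_1+\frac\lambda2 J$, where
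\[
J=a+b+\iota\bigl(Q+\tfrac34\bigr)+2\bigl(t-\tfrac18-a-\iota E\bigr)^++2\bigl(Q-t-b-\iota Q\bigr)^+ .
\]
The market values are $V_v=(a+\iota E+\frac18-t)^+$ and $V_w=(b+\iota Q-Q+t)^+$. Here $a$ can be any multiple of $1/8$ in $[0,2^{r+1})$, and $b$ can be any subset sum of $q_1,\dots,q_k,Q$.

Suppose $0\le t<E$, and let $\eta(t)$ be the distance from $Q-t$ to the nearest possible $b$. With $\iota=1$, the minimum of $J$ is $Q+3/4$, attained only at $a=b=0$. With $\iota=0$, the terms involving $b$ equal $Q-t+|Q-t-b|$. The terms involving $a$ are at least $t-1/8$, and they are at most $t$ when $a$ is $t$ rounded down to a multiple of $1/8$. Hence
\begin{equation}\label{eq:plan}
Q+\eta(t)-\tfrac18\ \le\ \min_{\iota=0}J\ \le\ Q+\eta(t).
\end{equation}
If also $c\le1$, the choice of $H$ ensures that every optimal bailout leaves $v$ and $w$ solvent. In particular, without a loan every optimum has $\iota=a=0$ and $b=Q$, so $V_v=1/8$ and $V_w=0$.

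Suppose that some integer $s\in[R,Q)$ is not a subset sum of the $q_i$. Take $c=1$ and $t=Q-s$, so that $1\le t\le2^r$ and $\eta(t)\ge1$. By \eqref{eq:plan}, every optimum has $\iota=1$. Then $V_v\ge3/8$ and $V_w=t\ge1$, so the loan is profitable.

Conversely, suppose some loan is profitable. Both banks are then solvent, so the chosen bailout minimizes $J$, and it has $V_v>1/8$. If $a>0$, lowering $a$ by $1/8$ would lower $J$. So $a=0$, which forces $\iota=1$ and $t<E$. If every integer in $[R,Q)$ were a subset sum, we would have $\eta(t)\le1/2$. By \eqref{eq:plan}, a bailout with $\iota=0$ would then be strictly better, a contradiction.
\end{proof}

The profitable loan in this proof comes at the expense of the central bank. Its spending rises, because $u$ has both a higher yield and a higher price than the suppliers it replaces.

\section{Conclusion}

A network of $n+o(n)$ banks can store far more than $n$ constraints on $n$ variables. When $\beta>0$, a smaller base than $2$ for any of the problems in Table \ref{tab} would therefore give a smaller base for the satisfiability of branching programs of size $n^{1.1}$. Under Hypothesis \ref{hyp}, exhaustive search already has the best possible base. Banks that want to exploit a welfare-minimizing central bank face a $\Sigma_2^p$-hard problem.

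Theorem \ref{thm:main} does not cover $\beta=0$, where a defaulting bank passes nothing on. Its networks also use cycles and amounts with many digits. We leave open whether exhaustive search can be beaten for $\beta=0$, for acyclic networks, or for polynomially bounded integer amounts.

\end{document}
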